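# Minimax-Optimal Learning of Sorted Distributions over Heterogeneous Data Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a distribution on $k$ symbols up to relabeling, when it is the average of many different sources and each source provides only $c$ samples. Such an estimate yields every Lipschitz symmetric property at once. For identical sources, $\ell_1$ error $\varepsilon$ takes $\Theta(k/(\varepsilon^2\log k))$ samples. For non-identical sources, the known guarantee is the $O(k/\varepsilon^2)$ of the empirical distribution. We prove that if every source is within $h\in[0,1]$ of the average in every coordinate, then the total number of samples needed is

$$\Theta\left(\frac{k}{\varepsilon^2\log k}+hk\,\min\left\{\frac1{c\,\varepsilon^2},\ \frac1{\varepsilon^{1+1/c}}\right\}\right).$$

This holds for sample sizes up to $k^{3/2}$, with constants independent of $c$ and $h$. The same rate governs learning several averages jointly and estimating the $\ell_1$ distance between two unknown averages. The estimator combines capped resampling of the sources with analytic continuation. The lower bound uses priors under which the data have exactly the same law.

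## I. Introduction

Many quantities of interest in machine learning do not depend on the names of the symbols. Examples are the distance of a distribution to uniformity, the mass of its most frequent symbols, and the Bayes error between two classes. With independent and identically distributed (i.i.d.) data, all of them can be estimated with a factor $\log k$ fewer samples than learning the distribution requires. It suffices to learn the distribution up to relabeling, which is an easier task [1], [2].

In practice, a data set is often pooled from many users, documents or locations, each with its own distribution and only a few samples. Garg, Pabbaraju, Shiragur and Valiant [4] model this by drawing $c$ samples from each of $T$ arbitrary sources and asking about the average of the sources. They give sublinear identity and closeness testers. They leave open the sample complexity of estimation problems in this model, and they ask how much heterogeneity can be tolerated when $c=1$ [4, Section 1.2].

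The i.i.d. estimators do not carry over. They remove bias with unbiased estimates of polynomials of degree about $\log k$. With $c$ samples per source, no power of an average probability beyond the $c$-th has an unbiased estimate.

### A. Our contributions

We settle the estimation question for the sorted distribution, at every level of heterogeneity.

**C1)** We construct one estimator for the joint sorted distribution of any fixed number of averages. It does not split the samples of a source, so it applies to every $c\ge1$.

**C2)** We prove a matching lower bound. It already holds for estimating a single number, such as the $\ell_1$ distance between two averages.

**C3)** We identify when heterogeneity has a cost. For fixed $c$ the cost is an additive $hk\,\varepsilon^{-1-1/c}$, so each further sample per source changes the exponent of $\varepsilon$. One sample per source attains the i.i.d. rate exactly when $h=O(1/\log k)$. Two samples from arbitrary sources attain it exactly when $\varepsilon=O(1/\log^2k)$.

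### B. Related works

For i.i.d. data, the $k/\log k$ scale was discovered in [1], and [2] gives the minimax rate for the sorted distribution. The rate for the $\ell_1$ distance is in [3]. Profile maximum likelihood is another universal method [6], and [7] studies several populations. The work [8] learns the collection of parameters of heterogeneous sources, which is a different target from their average.

Several of our tools have a history. Estimating a nonsmooth functional through a smooth approximation, with lower bounds from moment matching, goes back to [9]; see also [10]. Changing variables in a generating function appears in [11], and complex-analytic estimates of generating functions appear in [12]. Our reduction to a uniform reference is a variant of [13]. Resampling with a cap on reuse, and averaging groups of sources to reduce their heterogeneity, are devices used in Byzantine-robust federated learning [14], [15].

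The closest works are [4] and [5]. The latter obtains the optimal identity tester for $c=2$, with tolerance in $\chi^2$-divergence. Both rely on quadratic statistics, which two samples per source estimate without bias. For the tasks considered here, the best previous bound that we know is $O(k/\varepsilon^2)$, from learning the labeled average [4, Claim 1.1].

## II. Problem Formulation and Preliminaries

There are $d$ populations with $T$ sources each. Source $i$ of population $l$ is a distribution $p_{l,i}$ on $[k]$, from which we observe $c$ samples. All samples are independent, and we know the source of each. Let $N:=cT$ and

$$\bar p_l:=\frac1T\sum_{i=1}^Tp_{l,i},\qquad \bar P(x):=(\bar p_1(x),\dots,\bar p_d(x)).$$

The goal is to estimate $\bar P$ in the loss

$$\operatorname{dist}(P,Q):=\min_\pi\sum_{x\in[k]}\|P(x)-Q(\pi(x))\|_1,$$

where $\pi$ ranges over the permutations of $[k]$. For $d=1$ this is the $\ell_1$ distance between the sorted distributions. It bounds the plug-in error of every property that is invariant under relabeling and 1-Lipschitz in $\ell_1$.

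Throughout, $C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $d$.

**Dual form.** Put $F_P(f):=\frac1T\sum_xf(TP(x))$. Birkhoff's theorem and Kantorovich–Rubinstein duality give

$$\operatorname{dist}(P,Q)=\sup_f\,\{F_P(f)-F_Q(f)\},\tag{1}$$

where $f:\mathbb R^d\to\mathbb R$ is 1-Lipschitz in $\ell_1$ and $f(0)=0$.

**Band-limited functions.** A bounded function $f$ has *bandwidth $Y$* if its Fourier transform is supported in $[-Y/2,Y/2]^d$. Such an $f$ is entire, and Bernstein's inequality gives $\|\partial^\alpha f\|_\infty\le(Y/2)^{|\alpha|}\|f\|_\infty$.

Let $H(\zeta)=\sum_\alpha H_\alpha\zeta^\alpha$ be analytic near the polydisc $\{\max_l|\zeta_l|\le Y\}$, and define

$$\langle H,f\rangle:=\sum_\alpha H_\alpha\,\partial^\alpha f(0).$$

By Taylor's formula, $\langle e^{\zeta\cdot s}H,f\rangle=\sum_\alpha H_\alpha\partial^\alpha f(s)$ for $s\in\mathbb R^d$. Cauchy's estimates then give

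$$\langle e^{\zeta\cdot s},f\rangle=f(s),\qquad|\langle e^{\zeta\cdot s}H,f\rangle|\le2^d\|f\|_\infty\max|H|,\tag{2}$$

with the maximum taken over the polydisc.

We also fix the probability density $\mathcal K(\xi)\propto(\sin(\xi/12)/\xi)^6$. It is even and has a finite fourth moment. Its Fourier transform $\widehat{\mathcal K}$ is nonnegative and vanishes outside $(-1/2,1/2)$.

**The i.i.d. benchmark.** We use the following lower bound from [3, Theorem 3].

**Property 1.** *Let $m$ be large, $n\gtrsim m/\log m$ and $\log n\lesssim\log m$. There is a distribution $q$ on $[m]$ such that every estimator of $\|p-q\|_1$ from $n$ i.i.d. samples of $p$ has worst-case mean-square error $\gtrsim m/(n\log n)$.*

The statement in [3] has a Poisson sample size. The version above follows because a Poisson variable of mean $2n$ is below $n$ with probability $e^{-\Omega(n)}$.

**Where does heterogeneity enter?** Suppose that source $i$ gives a symbol probability $\theta_i$, and let $S=\sum_i\theta_i$. The mean of any statistic of its counts has degree at most $c$ in each $\theta_i$. To imitate $e^{zS}=\prod_ie^{z\theta_i}$, we can truncate every factor at degree $c$. The relative error is about $\sum_i|z\theta_i|^{c+1}/(c+1)!$. This suggests that $S$ can be resolved down to the scale $S^{1/(c+1)}/c$ when $S\ge1$. The analysis below confirms this scale in both directions.

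## III. Algorithm Development

We first estimate exponentials of $S$, then band-limited functions, and finally Lipschitz functions.

**Capped resampling.** Fix a symbol and a population. Let $X_i\sim\operatorname{Bin}(c,\theta_i)$ be the count of the symbol at source $i$, and let $\hat S:=\sum_iX_i/c$. Writing $(c)_j:=c!/(c-j)!$, define

$$\Phi(z):=\prod_{i=1}^Tg_{X_i}(z),\qquad g_X(z):=\sum_{j=0}^X\binom Xj\frac{z^j}{(c)_j}.\tag{3}$$

To interpret $\Phi$, pick a uniformly random source $j$ times, and each time take a random unused sample from it. Declare failure if a source is picked more than $c$ times. Given the data, the probability of obtaining our symbol in all $j$ draws is $\Phi^{(j)}(0)/T^j$.

Since $\mathbb E\binom{X_i}j=\binom cj\theta_i^j$, the mean of $\Phi$ is

$$\Psi(z):=\mathbb E\Phi(z)=\prod_{i=1}^T\sum_{j=0}^c\frac{(\theta_iz)^j}{j!}.$$

**Damping and continuation.** Let $A:=2^{14}$. For a bandwidth $Y>0$ and a scale $\Lambda>0$, set

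$$a:=\min\{4Y,\ AY^2/c\},\qquad n:=\lceil a\Lambda\rceil,\qquad D:=\lceil2A^2nY/c\rceil.$$

For a function $H(w)$, let $[H]_n$ be the sum of its Taylor coefficients at $w=0$ of orders $0,\dots,n$. For example, $[e^{a(w-1)S}]_n=\Pr(\operatorname{Poi}(aS)\le n)$. This factor will suppress symbols with large $S$.

At high frequencies, $\Phi$ is too noisy to evaluate directly. We therefore parametrize $z$ by a point $\omega$ of the unit disc:

$$-\frac1{z(\omega)}=\frac1{98Y}+\frac{96}c\cdot\frac{1+\omega}{1-\omega}.\tag{4}$$

For an entire function $H$ with $H(z(\omega))=\sum_jH_j\omega^j$, define

$$(\mathcal AH)(z(\omega)):=\sum_{j<2D}\min\{1,\ 2-j/D\}\,H_j\omega^j.$$

Let $\tilde\Phi:=\Phi$ if $Y\le4c/A$, and $\tilde\Phi:=\mathcal A\Phi$ otherwise. Our estimate of $e^{\zeta S}$, for $|\zeta|\le Y$, is

$$G(\zeta):=\big[\tilde\Phi(\zeta+a(w-1))\big]_n.\tag{5}$$

For symbol $x$, let $G_{x,l}$ be this function in population $l$. Put $S_x:=T\bar P(x)$, and let $\hat S_x\in\mathbb R^d$ collect the values of $\hat S$. For $f$ of bandwidth $Y$, we estimate $f(S_x)$ by

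$$\operatorname{Est}_x(f;Y,\Lambda):=\Big\langle\prod_{l=1}^dG_{x,l}(\zeta_l),\ f\Big\rangle.$$

**Lipschitz functions.** Fix a working accuracy $\varepsilon\in(0,1)$, and let

$$\lambda:=\frac Tk,\qquad\mu:=\frac k{N\varepsilon^2},\qquad Y_j:=\frac{2^{-j}}{\varepsilon\lambda},\qquad\Lambda_j:=4^j\lambda.$$

Let $J$ be the least nonnegative integer with $2^J\ge\mu$. For a bounded 1-Lipschitz function $f$, put $f_j(s):=\mathbb Ef(s+\xi/Y_j)$, where $\xi$ has independent coordinates with density $\mathcal K$. We estimate $F_{\bar P}(f)$ by

$$\hat F(f):=\frac1T\sum_{x\in[k]}\Big(f_J(\hat S_x)+\sum_{j=0}^{J-1}\operatorname{Est}_x(f_j-f_{j+1};Y_j,\Lambda_j)\Big).\tag{6}$$

Finally, let $\mathcal G$ be the set of points of $[0,T]^d$ whose coordinates have the form $\lambda((1+\varepsilon)^j-1)$ with $j=0,1,\dots$. Let $\mathcal F$ be the finite family of functions

$$s\mapsto\min\Big\{dT,\ \min_{g\in\mathcal G}\big(v_g+\|s-g\|_1\big)\Big\},\qquad v_g\in\varepsilon\lambda\mathbb Z\cap[-dT,dT].$$

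> **Algorithm 1: Learning sorted distributions over heterogeneous sources**
>
> **Input:** the samples and the working accuracy $\varepsilon$.
>
> 1. Form the polynomial (3) for every symbol and population.
> 2. Compute (5) at the levels $(Y_j,\Lambda_j)$, $0\le j<J$.
> 3. Compute (6) for every $f\in\mathcal F$.
> 4. Return a $d$-tuple of distributions $\hat P$ that minimizes $\max_{f\in\mathcal F}|\hat F(f)-F_{\hat P}(f)|$.

## IV. Theoretical Analysis

### A. Assumptions

**Assumption 1** (Bounded heterogeneity). *For some $h\in[0,1]$, we have $|p_{l,i}(x)-\bar p_l(x)|\le h$ for all $l,i,x$.*

**Assumption 2** (Large alphabet). *The alphabet size $k$ exceeds a constant depending on $d$, and $N\le k^{1+1/(d+1)}$.*

The case $h=0$ is the i.i.d. model, and $h=1$ is the unrestricted model of [4]. Some upper limit on $N$ is needed even for i.i.d. data, where the logarithmic gain disappears at very large sample sizes [2].

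The rate is expressed through

$$\tau(u):=\frac1c\min\big\{u^{1/2},\,u^{c/(c+1)}\big\},\qquad\rho:=\sqrt{\frac k{N\log k}}+\tau\Big(\frac{hk}T\Big).$$

### B. Properties of capped resampling

The first lemma bounds the resampling polynomial and compares its mean with an exponential.

**Lemma 1.** *Let $\eta\in(0,1]$ and $\delta(y):=\eta^{-1}(4\eta y/c)^{c+1}$.*

*(i) For all values of the counts and all $|z|\le c/4$,*
$$|\Phi(z)|\le\exp\big(\hat S\,(\operatorname{Re}z+8|z|^2/c)\big).$$
*In particular, $|\Phi(z)|\le1$ when $\operatorname{Re}(-1/z)\ge8/c$.*

*(ii) If all $\theta_i\le\eta$ and $|z|\le c/(4\eta)$, then $|\Psi(z)e^{-zS}-1|\le e^{S\delta(|z|)}-1$.*

*(iii) If all $\theta_i\le\eta$ and $\operatorname{Re}(-1/z)\ge32\eta/c$, then $|\Psi(z)|\le1$ and $|\Psi(z)-e^{zS}|\le8^{1-c}$.*

Thus $\Phi$ is bounded on a disc of radius about $c$, while its mean is bounded on a disc of radius about $c/\eta$. The operator $\mathcal A$ uses the larger disc to reach higher frequencies. This leads to the following trade-off between bias and size.

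**Lemma 2.** *Let $\eta\in(0,1]$ and $\kappa:=1/(10A)$, and suppose that*

$$1\le Y\Lambda\le\kappa/\tau(\eta/\Lambda).\tag{7}$$

*For every $f$ of bandwidth $Y$ and all values of the counts,*

$$|\operatorname{Est}_x(f;Y,\Lambda)|\le e^{C(1+\Lambda Y^2/c)}\|f\|_\infty.\tag{8}$$

*If also $p_{l,i}(x)\le\eta$ for all $l,i$, then*

$$|\mathbb E\operatorname{Est}_x(f;Y,\Lambda)-f(S_x)|\le C\|f\|_\infty\big(\|S_x\|_1/\Lambda+e^{-Y\Lambda}\big).\tag{9}$$

**Remark 1.** Estimators for i.i.d. data usually spend part of the sample on locating $S$ [2], [3]. Here, giving up one sample per source would worsen the exponent of $\varepsilon$. The damping in (5) localizes $S$ without spending any samples.

### C. Indistinguishable sources

A *$(b,L)$-pair* consists of a distribution $q$ on $[b]$ and two priors on $L$-tuples of sources on $[b]$, such that the $cL$ samples have the same law under both priors. Its *gap* is the absolute difference between the two prior means of $\|\bar p-q\|_1$.

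**Lemma 3.** *There is an absolute constant $A_0$ such that the following hold for every $c\ge1$.*

*(i) For every $L\ge1$, there is a $(2,L)$-pair with gap $\gtrsim L^{-c/(c+1)}/c$.*

*(ii) For every integer $M$ with $A_0\le M\le c^2/A_0$, there is an $(M+1,1)$-pair with gap $\gtrsim\sqrt M/c$.*

**Remark 2.** Part (i) is the origin of the exponent $1+1/c$. It shows that polynomials of degree at most $c$ in each variable cannot approximate $|\sum_i\theta_i-L/2|$ on $[0,1]^L$ with error below order $L^{1/(c+1)}/c$. Its priors are not product measures, unlike those in the usual moment-matching arguments.

### D. Main theorem

**Theorem 1.** *Let Assumption 2 hold, and take the supremum over sources that satisfy Assumption 1. Then*

$$\inf_{\hat P}\ \sup\ \big(\mathbb E\operatorname{dist}(\hat P,\bar P)^2\big)^{1/2}\asymp\min\{1,\rho\}.$$

*The upper bound is attained by Algorithm 1 with $\varepsilon=K\rho$, where $K$ depends only on $d$. If $K\rho\ge1$, any output attains it.*

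*The minimax root-mean-square error has the same order for estimating $\|\bar p_1-\mathrm{unif}\|_1$ and, when $d\ge2$, for estimating $\|\bar p_1-\bar p_2\|_1$.*

Solving for $N$, and using $1\le c^{1/c}\le2$, gives the sample complexity. For a target error $\varepsilon$ below a small constant, and within the range of Assumption 2, it is necessary and sufficient that $N$ be at least of order

$$\frac k{\varepsilon^2}\left(\frac1{\log k}+h\min\Big\{\frac1c,\ \varepsilon^{1-1/c}\Big\}\right).\tag{10}$$

Hence the i.i.d. rate is attainable exactly when $h\min\{1/c,\varepsilon^{1-1/c}\}=O(1/\log k)$. For $c\ge2$, the first term of $\rho$ dominates once $N\ge k\log^3k$, so Assumption 2 covers the whole transition. Table I compares the bounds.

**Table I. Total number of samples for sorted $\ell_1$ error $\varepsilon$.**

| Method | Sources | Samples |
|---|---|---|
| Local moment matching [2] | identical | $\Theta(k/(\varepsilon^2\log k))$ |
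| Empirical distribution [4] | arbitrary | $O(k/\varepsilon^2)$ |
| Algorithm 1, $c=1$ | heterogeneity $h$ | $\Theta(k/(\varepsilon^2\log k)+hk/\varepsilon^2)$ |
| Algorithm 1, $c=2$ | heterogeneity $h$ | $\Theta(k/(\varepsilon^2\log k)+hk/\varepsilon^{3/2})$ |
| Algorithm 1, $c=3$ | heterogeneity $h$ | $\Theta(k/(\varepsilon^2\log k)+hk/\varepsilon^{4/3})$ |
| Algorithm 1, any $c$ | heterogeneity $h$ | order (10) |

**Remark 3.** Theorem 1 concerns sample complexity. We have not optimized the constants, and we make no claim about the running time of Algorithm 1. The algorithm needs an upper bound on $h$ only to set $\varepsilon$, and $h=1$ is always valid.

## V. Conclusions

We determined the minimax rate for learning averages of heterogeneous sources up to relabeling, jointly in the alphabet size, the number of sources, the samples per source and the heterogeneity. One estimator attains this error for all 1-Lipschitz symmetric properties, and the $\ell_1$ distance between two averages is as hard as the whole task. Unequal sample counts and adaptation to an unknown $h$ are left for future work.

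## Appendix A: Proof of Lemma 1

**Part (i).** It suffices to show that $|g_X(z)|\le\exp(\frac Xc(\operatorname{Re}z+8|z|^2/c))$. For $c=1$ this follows from $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$.

Let $c\ge2$, and let $\Gamma$ have density $t^ce^{-t}/c!$ on $(0,\infty)$. Since $\mathbb E\Gamma^{-j}=1/(c)_j$, we have $g_X(z)=\mathbb E(1+z/\Gamma)^X$. Write $z=\alpha+\mathrm i\beta$. Jensen's inequality gives $|g_X(z)|\le I^{X/c}$, where

$$I:=\mathbb E|1+z/\Gamma|^c=\frac{e^\alpha}{c!}\int_\alpha^\infty(t^2+\beta^2)^{c/2}e^{-t}\,dt.$$

By Minkowski's inequality in $L^{c/2}(e^{-t}dt)$ and $c!\ge(c/e)^c$,

$$\frac1{c!}\int_0^\infty(t^2+\beta^2)^{c/2}e^{-t}\,dt\le\Big(1+\frac{e^2\beta^2}{c^2}\Big)^{c/2}\le e^{4|z|^2/c}.$$

If $\alpha<0$, the interval $[\alpha,0]$ adds at most

$$|z|^{c+1}e^{|z|}/c!\le|z|\,(4|z|/c)^c\le4|z|^2/c.$$

Hence $I\le e^{\alpha+8|z|^2/c}$. The last claim of (i) follows from

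$$\operatorname{Re}z=-|z|^2\operatorname{Re}(-1/z),\qquad|z|\le1/\operatorname{Re}(-1/z).\tag{11}$$

**Part (ii).** For $|v|\le c/4$,

$$\Big|e^{-v}\sum_{j\le c}\frac{v^j}{j!}-1\Big|=\Big|\int_0^v\frac{t^ce^{-t}}{c!}\,dt\Big|\le\frac{|v|^{c+1}e^{|v|}}{(c+1)!}\le\Big(\frac{4|v|}c\Big)^{c+1}.$$

For $v=\theta_iz$, this is at most $\theta_i\delta(|z|)$. Now use $|\prod_i(1+r_i)-1|\le e^{\sum_i|r_i|}-1$.

**Part (iii).** By (11), $4\eta|z|/c\le1/8$ and $-\operatorname{Re}z\ge32\eta|z|^2/c$. Therefore $\delta(|z|)\le8^{1-c}|\operatorname{Re}z|/2$. Put $t:=S|\operatorname{Re}z|/2$. Part (ii) gives $|\Psi(z)|\le e^{-t}$ and $|\Psi(z)-e^{zS}|\le8^{1-c}te^{-t}$. ∎

## Appendix B: Proof of Lemma 2

We first treat one population. We show that for $|\zeta|\le Y$,

$$|G(\zeta)e^{-\zeta\sigma}|\le e^{C(1+\Lambda Y^2/c)}\quad\text{with }\sigma=\hat S\text{ or }\sigma=0.\tag{12}$$

We also show that if all $\theta_i\le\eta$, then $\mathbb EG(\zeta)=e^{\zeta S}M(\zeta)+\Delta(\zeta)$ for analytic functions satisfying

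$$|M-1|\le C\min\{1,S/\Lambda\},\qquad|\Delta|\le Ce^{-Y\Lambda}.\tag{13}$$

Throughout, $z=\zeta+a(w-1)$. Cauchy's estimates give

$$|[H]_n|\le2^{n+1}\max_{|w|=1/2}|H(w)|.\tag{14}$$

The upper bound in (7) reads

$$Y\le\frac{\kappa c}\eta\Big(\frac\eta\Lambda\Big)^{1/(c+1)}\ \text{ if }\Lambda\ge\eta,\qquad Y\le\frac{\kappa c}{\sqrt{\eta\Lambda}}\ \text{ if }\Lambda<\eta.\tag{15}$$

**Step 1: The damped mean when $Y\le4c/(A\eta)$.** Here $13Y\le c/(4\eta)$. Put $\delta:=\delta(13Y)$. Then

$$\delta\le2704\,\eta Y^2/c^2\le a/4.$$

We also have $\delta\le1/\Lambda$. This follows from (15) if $\Lambda\ge\eta$, and from $\delta\le1/\eta$ otherwise.

Define $V(w):=\Psi(z)e^{-zS}-1$ and

$$M(\zeta):=e^{-\zeta S}[\Psi(z)]_n=\big[e^{a(w-1)S}(1+V(w))\big]_n.$$

For $|w|\le2$ we have $|z|\le13Y$, so Lemma 1(ii) gives $|V|\le e^{\delta S}-1$. The absolute values of the Taylor coefficients of $V$ thus sum to at most $2(e^{\delta S}-1)$. The coefficients of $e^{a(w-1)S}$ are Poisson probabilities. Hence

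$$|M-1|\le\Pr(\operatorname{Poi}(aS)>n)+2(e^{\delta S}-1).$$

Markov's inequality bounds the probability by $\min\{1,S/\Lambda\}$. If $aS\le3n$, then $\delta S\le3\delta\Lambda+3\delta/a<4$. Since also $\delta S\le S/\Lambda$, the bound on $M$ in (13) follows.

If $aS>3n$, then $S>3\Lambda$, and (14) gives $|M|\le2^{n+1}e^{-aS/2+\delta S}\le2$. The bound on $M$ holds again.

**Step 2: Low frequencies, $Y\le4c/A$.** Here $\tilde\Phi=\Phi$ and $a=AY^2/c$. Step 1 gives (13) with $\Delta=0$. On $|w|=1/2$ we have $|z|\le7Y\le c/4$, so Lemma 1(i) gives

$$|\Phi(z)e^{-\zeta\hat S}|\le\exp\big(\hat S(-a/2+392Y^2/c)\big)\le1.$$

Since $n\le1+A\Lambda Y^2/c$, inequality (14) proves (12) with $\sigma=\hat S$.

**Step 3: Properties of $\mathcal A$.** From now on $Y>4c/A$, so $a=4Y$. Because $Y\Lambda\ge1$,

$$4Y\Lambda\le n\le5Y\Lambda\lesssim\Lambda Y^2/c,\qquad D\le1+10A^2\Lambda Y^2/c.\tag{16}$$

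For $|w|\le1/2$, we have $\operatorname{Re}z\le-Y$ and $|z|\le7Y$. Put $v:=-1/z-1/(98Y)$ and $b:=96/c$. Then $\operatorname{Re}v\ge1/(98Y)$ and $|v+b|\le2/Y+b\le A/c$. The point corresponding to $z$ in (4) is $\omega=(v-b)/(v+b)$, and

$$1-|\omega|^2=\frac{4b\operatorname{Re}v}{|v+b|^2}\ge\frac{2c}{A^2Y}.$$

Thus $|\omega|^D\le e^{-2n}$.

In the variable $\omega$, the operator $\mathcal A$ is a de la Vallée Poussin mean, that is, twice one Fejér mean minus another. It therefore increases the maximum modulus on a centered circle by a factor of at most 3. We obtain two facts at the points $z$ above.

* **(a)** If $|H(z(\omega))|\le1$ for $|\omega|\le r<1$, then $|\mathcal AH(z)|\le3r^{-2D}$. This is the growth bound for a polynomial of degree at most $2D$.
* **(b)** If $|H(z(\omega))|\le1$ for $|\omega|<1$, then $|\mathcal AH(z)-H(z)|\le4e^{-2n}$. Indeed, the difference is bounded by 4 and vanishes to order $D$ at $\omega=0$, so Schwarz's lemma applies.

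Moreover, (4) shows that

$$\operatorname{Re}\big(-1/z(\omega)\big)\ge\frac1{98Y}+\frac{96}c\cdot\frac{1-r}{1+r}\qquad\text{for }|\omega|\le r.\tag{17}$$

By Lemma 1(i), fact (a) applies to $\Phi$ with $r=1/2$. Hence $|G|\le3\cdot2^{n+1}4^D$. Together with (16), this proves (12) with $\sigma=0$. By linearity, $\mathbb EG=[\mathcal A\Psi(z)]_n$.

**Step 4: Middle frequencies, $4c/A<Y\le4c/(A\eta)$.** Now $1/(98Y)\ge32\eta/c$. By (17) and Lemma 1(iii), fact (b) applies to $\Psi$. Take $M$ from Step 1 and $\Delta:=[\mathcal A\Psi(z)-\Psi(z)]_n$. Then (14) gives $|\Delta|\le8e^{-n}$, which proves (13).

**Step 5: High frequencies, $Y>4c/(A\eta)$.** In this range (15) forces $\Lambda<\eta$. Hence $Y\Lambda\le\kappa c$ and $\eta\Lambda Y^2/c\le\kappa^2c$. By (16), $n+2\eta D\le c+2$.

Let $H_S(z):=e^{zS}$, and take

$$M:=\Pr(\operatorname{Poi}(aS)\le n),\qquad\Delta:=[\mathcal AH_S-H_S]_n+[\mathcal A(\Psi-H_S)]_n.$$

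The bound on $M$ follows from Markov's inequality. Since $|H_S|\le1$ on the left half-plane, fact (b) bounds the first term of $\Delta$ by $8e^{-n}$.

For the second term, take $r:=(3-\eta)/(3+\eta)$, so that $1/r\le e^\eta$. By (17) and Lemma 1(iii), $|\Psi-H_S|\le8^{1-c}$ for $|\omega|\le r$. Fact (a) and (14) bound this term by

$$3\cdot2^{n+1}e^{2\eta D}8^{1-c}\lesssim(e/8)^c\le e^{-Y\Lambda}.$$

This proves (13).

**Step 6: Several populations.** Multiplying (12) over the populations and applying (2) gives (8). By independence,

$$\mathbb E\prod_lG_{x,l}(\zeta_l)=\prod_l\big(e^{\zeta_lS_{x,l}}M_l(\zeta_l)+\Delta_l(\zeta_l)\big).$$

Expand the product. The main term is $e^{\zeta\cdot S_x}\prod_lM_l$, and $|\prod_lM_l-1|\le C\|S_x\|_1/\Lambda$. Each other term is an exponential $e^{\zeta\cdot s}$, with $s\in\mathbb R^d$, times a function bounded by $Ce^{-Y\Lambda}$. Applying (2) to each term gives (9). ∎

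## Appendix C: Proof of Lemma 3

### A. Many sources on two symbols

Let $q=(1/2,1/2)$. Source $i$ gives the first symbol probability $\frac12+\frac{y_i}{8c}$, where $|y_i|\le4c$. Then $\|\bar p-q\|_1=|\sum_iy_i|/(4cL)$. Set

$$\ell:=\lfloor L/2\rfloor,\qquad m:=\max\big\{1,\ \lfloor\ell^{1/(c+1)}/44\rfloor\big\}\gtrsim L^{1/(c+1)}.$$

We construct a signed measure $W$ on the vectors $y$ that annihilates every polynomial of degree at most $c$ in each variable. With $\|\cdot\|$ denoting total absolute mass, it will satisfy

$$\|W\|\le8,\qquad\Big|\int\Big|\sum_iy_i\Big|\,dW\Big|\ge\frac m3.\tag{18}$$

This suffices. The probability of any data set is such a polynomial, and so is the constant 1. The normalized positive and negative parts of $W$ therefore form a pair, with gap at least $m/(48cL)$.

**One variable.** Let $\nu$ be the divided difference at the nodes $\{\pm1\}\cup\{2j:|j|\le c\}$, scaled so that $\nu(0)=1$. It is symmetric and annihilates polynomials of degree at most $2c+1$. Its weights at the even nodes are

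$$\nu(2j)=\frac{(-1)^{j+1}b_j}{4j^2-1},\qquad b_j:=\frac{c!^2}{(c+j)!\,(c-j)!}.$$

The numbers $b_j\le1$ decrease in $|j|$, and $\sum_{j\ge1}1/(4j^2-1)=1/2$. The even nodes thus carry absolute mass at most 2. Since the total mass is zero, $\|\nu\|\le4$ and $2\nu(1)=-1-2\sum_{j\ge1}\nu(2j)$. It follows that

$$\sum_t|t|\,\nu(t)=-1+2\sum_{j=1}^c\frac{(-1)^{j+1}b_j}{2j+1}\le-\frac13.\tag{19}$$

If $m=1$, let $W$ put the weights $\nu$ on $y_1$ and set all other coordinates to zero. This gives (18). From now on $m\ge2$, so $\ell\ge(44m)^{c+1}$.

**Dilation.** Let $\nu_m$ be the image of $\nu$ under $t\mapsto mt$. Its generating function has a zero of order at least $c+1$ at 1. We may therefore write

$$\sum_t\nu_m(t)z^t=(1-z)^{c+1}\sum_s\chi(s)z^s,\tag{20}$$

where $\chi$ is supported on the integers in $[-2cm,\,2cm-c-1]$. Expanding $(1-z)^{-c-1}$ gives $\chi(s)=\sum_{t\le s}\nu_m(t)\binom{s-t+c}c$. Hence

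$$\|\chi\|\le4\binom{4cm}{c+1}\le4(4em)^{c+1}.$$

**Many variables.** For an integer $s$ with $|s|\le2cm$, define a law $Q_s$ as follows.

1. Choose uniformly among all multisets of $\ell$ elements of $\{0,\dots,c+1\}$. Arrange the chosen multiset in uniformly random order as $y_1,\dots,y_\ell$.
2. Set each of $y_{\ell+1},\dots,y_{2\ell}$ to $(s-\sum_{i\le\ell}y_i)/\ell$.
3. Set the remaining coordinate, if there is one, to zero.

Then $\sum_iy_i=s$, and $|y_i|\le2cm/\ell+c+1\le4c$ for all $i$.

Let $Q_{s,j}$ be $Q_s$ conditioned on the value $j$ occurring among $y_1,\dots,y_\ell$. This value is absent with probability

$$\binom{\ell+c}c\Big/\binom{\ell+c+1}{c+1}=\frac{c+1}{\ell+c+1}.$$

Thus $\|Q_{s,j}-Q_s\|\le2(c+1)/\ell\le2^{c+1}/\ell$. Define

$$W:=\sum_s\chi(s)\sum_{j=0}^{c+1}(-1)^j\binom{c+1}jQ_{s+j,\,j}.$$

To sample from $Q_{s+j,j}$, one may choose a uniform multiset of $\ell-1$ elements, order it randomly, and insert $j$ at a uniformly random position. The coordinates $y_{\ell+1},\dots,y_{2\ell}$ then do not depend on $j$. Given these random choices, the inner sum is a $(c+1)$-th difference in a single coordinate. So $W$ annihilates the required polynomials.

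By (20), the image of $W$ under $y\mapsto\sum_iy_i$ is $\nu_m$. Hence (19) gives the second inequality of (18). Replacing every $Q_{s+j,j}$ by $Q_{s+j}$ turns $W$ into $\sum_t\nu_m(t)Q_t$. Therefore

$$\|W\|\le4+\|\chi\|\cdot2^{c+1}\cdot\frac{2^{c+1}}\ell\le4+\frac{4(16em)^{c+1}}\ell\le8.$$

This proves part (i).

### B. One source on many symbols

The Fourier transform of $\mathcal K(\xi)\cos\xi$ vanishes on $[-1/2,1/2]$. Hence $\mathcal K(\xi)(1\pm\cos\xi)$ are two even probability densities whose characteristic functions agree on this interval. Denote their expectations by $\mathbb E_\pm$. The identity $|\xi|=\frac2\pi\int_0^\infty(1-\cos t\xi)\,t^{-2}dt$ gives

$$\gamma_0:=\mathbb E_-|\xi|-\mathbb E_+|\xi|=\frac2\pi\int_0^\infty\frac{\widehat{\mathcal K}(t-1)}{t^2}\,dt>0.$$

Choose $\varphi\in(0,\pi/2)$ with $\sin^2\varphi=1/M$, and let $U:=\sin^2(\varphi+\xi/(4c))$. For $j\le c$, the function $U^j$ has frequencies in $[-1/2,1/2]$. So the first $c$ moments of $U$ agree under the two laws. Let $\bar u$ be the common mean.

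Taylor's formula gives

$$|U-1/M-\beta\xi|\le\frac{\xi^2}{16c^2},\qquad\beta:=\frac{\sin2\varphi}{4c}\asymp\frac1{c\sqrt M}.$$

Since $M\le c^2/A_0$, a large enough $A_0$ ensures that

$$\bar u\le\frac2M,\qquad\operatorname{Var}_\pm U\lesssim\frac1{c^2M},\qquad\mathbb E_-|U-\bar u|-\mathbb E_+|U-\bar u|\ge\frac{\gamma_0\beta}2.$$

Take independent copies $U_1,\dots,U_M$, and define a random source by stick-breaking:

$$R_x:=\prod_{y<x}(1-U_y),\qquad p(x):=R_xU_x\ \ (x\le M),\qquad p(M+1):=R_{M+1}.$$

The probability of any sequence of $c$ samples has degree at most $c$ in each $U_x$. The data therefore have the same law under both priors. Let $q$ be the common mean of $p$.

For $x\le M$,

$$p(x)-q(x)=R_x(U_x-\bar u)+\bar u\,(R_x-\mathbb ER_x).$$

The Efron–Stein inequality gives $\operatorname{Var}R_x\le M\operatorname{Var}U\lesssim c^{-2}$ for all $x\le M+1$. Since $R_x$ and $U_x$ are independent,

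$$\mathbb E_\pm\|p-q\|_1=\Big(\sum_{x=1}^M(1-\bar u)^{x-1}\Big)\,\mathbb E_\pm|U-\bar u|+O(1/c).$$

The sum in parentheses is $\gtrsim M$. The gap is therefore at least $\sqrt M/(Cc)-C/c$. This is $\gtrsim\sqrt M/c$ when $M\ge A_0$ and $A_0$ is large enough. ∎

## Appendix D: Proof of Theorem 1

Both scalar properties in the theorem are 1-Lipschitz with respect to $\operatorname{dist}$. They coincide when all sources of the second population are uniform. It thus suffices to prove the upper bound for $\operatorname{dist}$, and the lower bound for $\|\bar p-\mathrm{unif}\|_1$ with one population.

### A. Upper bound

If $K\rho\ge1$, use $\operatorname{dist}\le2d$. Otherwise let $\varepsilon=K\rho<1$, and put

$$h_+:=\max\{h,\ 1/\log k\},\qquad\eta:=\min\{1,\ 2h_+\}.$$

Both exponents in $\tau$ lie in $[1/2,1]$. Hence $\tau(\eta/\lambda)\le2\rho$ and $\tau(\eta/\Lambda_j)\le2^{1-j}\rho$. Since $Y_j\Lambda_j=2^j/\varepsilon$, condition (7) holds at every level when $K\ge2/\kappa$. We also have

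$$\Lambda_jY_j^2/c=\mu\le K^{-2}\log k,\qquad2^J\le1+2\mu,\qquad Y_J/c\le\varepsilon.$$

Fix $f\in\mathcal F$. Then $\|f_j-f\|_\infty\le C/Y_j$. So $f_j-f_{j+1}$ has bandwidth $Y_j$ and sup norm at most $C2^j\varepsilon\lambda$. By (8), for $K$ large enough, the sum over $j$ in (6) is always bounded in absolute value by

$$\varepsilon\lambda\,e^{C(1+\mu)}\le C\varepsilon\lambda k^{1/16}=:B.$$

The same bound holds for its target $(f_0-f_J)(S_x)$.

**Bias.** There are four contributions.

1. Replacing $f$ by $f_0$ costs $C\varepsilon\lambda$ per symbol.

2. Bernstein's inequality, applied to the first partial derivatives of $f_J$, bounds its second partial derivatives by $Y_J/2$. Also $\mathbb E\hat S_x=S_x$ and $\mathbb E\|\hat S_x-S_x\|_2^2\le\|S_x\|_1/c$. So $f_J(\hat S_x)$ has bias at most $C\varepsilon\|S_x\|_1$.

3. If $\bar p_l(x)\le h_+$ for all $l$, then Assumption 1 gives $p_{l,i}(x)\le\eta$. By (9), the sum over $j$ has bias at most
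$$C\sum_{j\ge0}2^j\varepsilon\lambda\Big(\frac{\|S_x\|_1}{4^j\lambda}+e^{-2^j/\varepsilon}\Big)\le C\varepsilon\,(\|S_x\|_1+\lambda).$$

4. There are at most $d\log k$ other symbols. For each of them, the sum over $j$ has bias at most $2B$.

Since $\sum_x\|S_x\|_1=dT$ and $k\lambda=T$, we conclude that $|\mathbb E\hat F(f)-F_{\bar P}(f)|\le C\varepsilon$.

**Fluctuation.** Changing one of the $dN$ samples affects two symbols, so it changes $\hat F(f)$ by at most $(4B+2/c)/T$. McDiarmid's inequality and a union bound give

$$\Big(\mathbb E\max_{f\in\mathcal F}|\hat F(f)-\mathbb E\hat F(f)|^2\Big)^{1/2}\lesssim\sqrt{\log(2|\mathcal F|)}\,\big(\varepsilon\sqrt N\,k^{-15/16}+N^{-1/2}\big).\tag{21}$$

By Assumption 2, $1/\varepsilon\le\sqrt{N\log k/k}\le k^{1/(2d+2)}\sqrt{\log k}$. Moreover, $|\mathcal G|\le(C\log k/\varepsilon)^d$ and $\log|\mathcal F|\lesssim|\mathcal G|\log k$. Thus $\sqrt{\log(2|\mathcal F|)}\le k^{d/(4d+4)}(\log k)^C$.

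Use also $\sqrt N\le k^{1/2+1/(2d+2)}$, $N^{-1/2}\le\varepsilon\sqrt{\log k/k}$ and $(d+2)/(4d+4)\le3/8$. The right-hand side of (21) is then at most

$$\varepsilon\,(k^{-1/16}+k^{-1/4})(\log k)^C\lesssim\varepsilon.$$

**From $\mathcal F$ to the loss.** Let $f$ be 1-Lipschitz with $f(0)=0$. Round each $f(g)$ toward zero to a multiple $v_g$ of $\varepsilon\lambda$, and let $\tilde f\in\mathcal F$ be the resulting function. Every $s\in[0,T]^d$ is within $\ell_1$ distance $\varepsilon(d\lambda+\|s\|_1)$ of $\mathcal G$. Hence

$$|\tilde f(s)-f(s)|\le\varepsilon\lambda+2\varepsilon(d\lambda+\|s\|_1).$$

It follows that $|F_P(\tilde f)-F_P(f)|\le5d\varepsilon$ for every $P$. By (1) and the definition of $\hat P$,

$$\operatorname{dist}(\hat P,\bar P)\le10d\varepsilon+2\max_{f\in\mathcal F}|\hat F(f)-F_{\bar P}(f)|.$$

The root mean square of the right-hand side is at most $C\varepsilon$.

### B. Lower bound

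**Reduction to the uniform reference.** Let $q$ be a distribution on $[k']$ with $k'\le k/2$. Assign to each $x\in[k']$ its own set of $\max\{1,\lceil kq(x)/2\rceil\}$ symbols of $[k]$. Let $\mathcal S$ be the channel that spreads $x$ uniformly over this set. Then $\mathcal Sq\le2/k$ pointwise, so $r:=2\,\mathrm{unif}-\mathcal Sq$ is a distribution. The channel $\mathcal Cp:=(\mathcal Sp+r)/2$ satisfies

$$\|\mathcal Cp-\mathrm{unif}\|_1=\tfrac12\|p-q\|_1.$$

It can be applied to each sample, commutes with averaging, and preserves Assumption 1. A lower bound for the reference $q$ therefore transfers to the uniform reference with a factor $1/2$.

**The first term of $\rho$.** Identical sources satisfy Assumption 1, and additional i.i.d. samples cannot increase the minimax error. Apply Property 1 with $m=\lfloor k/2\rfloor$ and $n=\max\{N,\lceil k/\log k\rceil\}$. This gives a lower bound of order $\min\{1,\sqrt{k/(N\log k)}\}$.

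If $h\le1/\log k$, the first term of $\rho$ dominates and the proof is complete. Assume from now on that $h>1/\log k$, so that $hk\ge16$. Put $u:=hk/T$.

**From a pair to an instance.** We claim that a $(b,L)$-pair with gap $\gamma$ gives the lower bound $\gamma/8$, provided that $L\le T$ and $b/L\le u/8$.

Let $s:=\lceil1/h\rceil\le2/h$. Place $s$ independent copies of the pair on disjoint alphabets. For each $i$, average the $i$-th sources of these copies, and average the references as well. This produces $L$ sources whose probabilities are all at most $h$, and the gap is still $\gamma$.

The $c$ samples of an averaged source can be generated by picking a random component $c$ times and taking its next unused sample. No component is used more than $c$ times. The new data thus have the same law under both priors.

Now take $\lfloor T/L\rfloor$ independent copies of this construction on disjoint alphabets. Let the remaining sources be uniform on $s$ further symbols, and let the reference be the corresponding mixture. Assumption 1 holds because all probabilities lie in $[0,h]$. The alphabet has size at most $2sbT/L\le k/2$. The gap is $\gamma L\lfloor T/L\rfloor/T\ge\gamma/2$, and it is at least $\gamma/4$ after the reduction to the uniform reference.

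An estimator has the same mean under both priors. Its mean absolute error is therefore at least $\gamma/8$ under one of them, which proves the claim.

**The second term of $\rho$.** Apply Lemma 3(i) with $L=\lceil16/u\rceil$, which is at most $T$ because $hk\ge16$. The claim gives a lower bound of order

$$\min\{1,u\}^{c/(c+1)}/c.\tag{22}$$

For $u\le1$, this equals $\tau(u)$.

For $u>1$, we have $\tau(u)=\sqrt u/c$. Let $M:=\lfloor\min\{u/16,\ c^2/A_0\}\rfloor$. If $M\ge A_0$, then $M+1\le u/8$, and Lemma 3(ii) gives a lower bound of order $\sqrt M/c\asymp\min\{1,\tau(u)\}$. If $M<A_0$, then $u$ or $c$ is bounded by an absolute constant. In that case $\min\{1,\tau(u)\}\lesssim1/c$, and (22) suffices.

Combining the two terms gives the lower bound of order $\min\{1,\rho\}$. ∎

## References

[1] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. STOC*, 2011.

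[2] Y. Han, J. Jiao, and T. Weissman, "Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance," in *Proc. COLT*, 2018.

[3] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Trans. Inf. Theory*, 2018. arXiv:1705.00807.

[4] S. Garg, C. Pabbaraju, K. Shiragur, and G. Valiant, "Testing with non-identically distributed samples," *Trans. Mach. Learn. Res.* arXiv:2311.11194.

[5] G. De Palma, M. Fanizza, C. Mowry, and R. O'Donnell, "Non-iid hypothesis testing: From classical to quantum," arXiv:2510.06147, 2025.

[6] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh, "A unified maximum likelihood approach for estimating symmetric properties of discrete distributions," in *Proc. ICML*, 2017.

[7] A. Raghunathan, G. Valiant, and J. Zou, "Estimating the unseen from multiple populations," in *Proc. ICML*, 2017.

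[8] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," in *Proc. NeurIPS*, 2017.

[9] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, 1999.

[10] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[11] B. Efron and R. Thisted, "Estimating the number of unseen species: How many words did Shakespeare know?" *Biometrika*, 1976.

[12] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[13] O. Goldreich, "The uniform distribution is complete with respect to testing identity to a fixed distribution," *Electron. Colloq. Comput. Complex.*, 2016.

[14] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via resampling," arXiv:2006.09365, 2020.

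[15] J. Peng, Z. Wu, Q. Ling, and T. Chen, "Byzantine-robust variance-reduced federated learning over distributed non-i.i.d. data," arXiv:2009.08161, 2020.
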